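# Lower Bounds for Learning Halfspaces from the Middle of the Version Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noise-free learning of halfspaces in $\mathbb R^d$ from $m$ random examples, with $d$ fixed and $m\to\infty$. We show that the worst-case mistake probability of the maximum margin algorithm is $(\frac32-o(1))\frac1m$ for $d=1$, and $(d+1-o(1))\frac1m$ for every $d\ge2$. The leave-one-out bound of Vapnik and Chervonenkis is therefore asymptotically exact in every dimension except the first.

We also show that, for $d\ge 2$, every algorithm that defers to an overwhelming majority, by volume, of the version space can be forced to err with probability at least $(2d-1-o(1))\frac1m$. This covers the Bayes point machine, the halving algorithm and the Gibbs algorithm. The constant is within $3/2$ of the best possible for this family. Each lower bound uses one distribution and one target for all $m$.

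**Keywords:** Prediction model, halfspaces, maximum margin, Bayes point machine, lower bounds.

## 1. Introduction

A learner that finds many classifiers consistent with its data is usually advised to choose one in the middle. The maximum margin algorithm (Boser et al., 1992) locates the middle by distance, and the Bayes point machine (Herbrich et al., 2001) locates it by volume. Neither distance nor volume need have anything to do with the distribution of the inputs. We ask how much the advice can cost when they do not.

We work in the prediction model of Haussler et al. (1994). The learner receives $m$ independent draws from an unknown distribution $D$ on $\mathbb R^d$, labeled by an unknown halfspace, and predicts the label of one more draw. Let $\mathrm{mm}_d(m)$ be the worst-case mistake probability of the maximum margin algorithm. The best earlier bounds that we know of are

$$
(d-o(1))\frac1m\ \le\ \mathrm{mm}_d(m)\ \le\ \frac{d+1}{m+1}. \tag{1}
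$$

The upper bound is due to Vapnik and Chervonenkis (1974). Helmbold and Long (2012, Theorem 3) proved the lower bound for $d=1$. Long and Long (2020) proved it in every dimension, as a bound on proper learning.

Helmbold and Long also showed that, on the line, a learner that knows $D$ and measures the margin in probability errs with probability at most $(\frac12+o(1))\frac1m$. Using the wrong middle thus costs a factor of at least two. They remarked that on the line the maximum margin algorithm resembles the unweighted halving algorithm.

This paper closes the gap in (1). On the line the leading constant is $3/2$, so the wrong middle costs a factor of three. In every higher dimension the constant is $d+1$.

We then show that the resemblance between margin and volume does not survive in higher dimensions. For $d\ge2$, any algorithm that follows an overwhelming majority of the version space has constant at least $2d-1$. When $d\ge3$ this is strictly worse than the maximum margin algorithm, and the ratio $(2d-1)/(d+1)$ tends to two. An upper bound for the Gibbs algorithm shows that $2d-1$ is nearly the best possible. For comparison, the one-inclusion algorithm errs with probability at most $d/m$ (Appendix A), so both ways of choosing the middle are suboptimal in the worst case.

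Our lower bounds count leave-one-out mistakes. The difficulty is to make many of them occur together in a typical random sample. On the line, deleting a support vector may move the boundary past it, but both support vectors cannot have this property much more than half of the time.

A second dimension removes this obstacle. We give each of many rare examples its own private collection of other examples. Many of these collections appear in the sample, but the rare examples that were drawn decide which one matters. The relevant examples are then positioned to suit one another, although they were drawn independently.

**Related work.** The idea of spacing examples geometrically, so that a midpoint passes all the unseen ones, comes from Section 5 of Helmbold and Long (2012). Their distribution depends on $m$.

The probability that a new constraint changes the solution of a random convex program is well understood (Gärtner and Welzl, 2001; Campi and Garatti, 2008). For the maximum margin algorithm, that is the probability of violating the margin, whereas a mistake requires crossing the separating hyperplane. Bousquet et al. (2020) determined the PAC sample complexity of this algorithm up to a constant factor, and Hanneke and Kontorovich (2026) give bounds in terms of the observed margin. In our constructions the observed margin tends to zero.

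Haussler et al. (1994) bounded the error of the Gibbs algorithm by about twice the VC dimension over $m$, on average over a target drawn from the algorithm's prior. For spherically symmetric inputs in high dimension, calculations from statistical mechanics give constants of about $0.44d$ for the Bayes point and $0.50d$ for maximum margin (see Engel and Van den Broeck, 2001). Our results show that this ranking is reversed in the worst case.

## 2. Further Preliminaries and Main Results

A vector $w\in\mathbb R^{d+1}$ labels $x\in\mathbb R^d$ with $+1$ if $w\cdot(x,1)\ge0$, and with $-1$ otherwise. For $m\ge1$, let $\mathrm{Err}_m(\mathcal A;D,w^*)$ be the mistake probability of algorithm $\mathcal A$ when the target is $w^*$. Asymptotic notation refers to $m\to\infty$ with $d$ fixed.

For a sequence $Z$ of $m+1$ labeled examples, let $\mathrm{loo}(Z)$ be the sum over $i$ of the probability that $\mathcal A$ misclassifies example $i$ after training on the others. By exchangeability,

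$$
\mathrm{Err}_m(\mathcal A;D,w^*)=\frac{\mathbb E\,\mathrm{loo}(Z)}{m+1}. \tag{2}
$$

The maximum margin algorithm $\mathcal A_{\rm MM}$ uses the separating hyperplane whose Euclidean distance from the sample is largest. If it has seen only one label, it predicts that label. This convention matters only for upper bounds.

**Theorem 1** *Let $c_1=3/2$, and let $c_d=d+1$ for $d\ge2$. For all $D$, $w^*$ and $m$, we have $\mathrm{Err}_m(\mathcal A_{\rm MM};D,w^*)\le c_d/(m+1)$. For every $d$ there are a distribution $D$ with bounded support and a target $w^*$ such that*

$$
\lim_{m\to\infty} m\,\mathrm{Err}_m(\mathcal A_{\rm MM};D,w^*)=c_d .
$$

The *version space* of a sample $S$ is

$$
V(S)=\{w:\ \|w\|\le1,\ \ y\,w\cdot(x,1)\ge0\text{ for all }(x,y)\in S\}.
$$

It is convex. It has nonempty interior, since slightly increasing the last coordinate of $w^*$ separates $S$ strictly. The *vote* for label $y$ at $x$ is the fraction of the volume of $V(S)$ that gives $x$ the label $y$.

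Call $\mathcal A$ a *consensus algorithm* if there is a function $\eta$, with $\eta(\alpha)\to0$ as $\alpha\to0$, such that $\mathcal A$ predicts a label whose vote is at most $\alpha$ with probability at most $\eta(\alpha)$. The function may depend on $d$, but not on $m$. Three standard algorithms qualify.

- The *Gibbs algorithm* $\mathcal A_{\rm G}$ predicts with a uniformly random element of $V(S)$. Here $\eta(\alpha)=\alpha$.
- The *halving algorithm* predicts the label with the larger vote. Here $\eta(\alpha)=0$ for $\alpha<1/2$.
- The *Bayes point machine* predicts with the centroid of $V(S)$. A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960), so $\eta(\alpha)=0$ for $\alpha<1/e$.

The family is unchanged if volume is weighted by a prior density that lies between two positive constants.

**Theorem 2** *For every $d\ge2$ there are a distribution $D$ and a target $w^*$ such that every consensus algorithm $\mathcal A$ satisfies*

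$$
\liminf_{m\to\infty} m\,\mathrm{Err}_m(\mathcal A;D,w^*)\ge 2d-1 .
$$

The last theorem shows that this constant cannot be raised by more than $1+\frac{2}{d+2}$.

**Theorem 3** *For all $d$, $D$, $w^*$ and $m$,*

$$
\mathrm{Err}_m(\mathcal A_{\rm G};D,w^*)\le\Big(2d+\frac2{d+2}\Big)\frac1{m+1}.
$$

Throughout, $\mathbb N=\{1,2,\dots\}$, and $\sigma_g=-1/g$ for $g\in\mathbb N$.

## 3. Proof of Theorem 1

We treat the line first. We then prove a sampling lemma, used again in Section 4, which reduces the remaining lower bounds to geometry.

### 3.1. The line

**Lemma 4** *If $d=1$, then $\mathrm{Err}_m(\mathcal A_{\rm MM};D,w^*)\le\frac{3}{2(m+1)}$.*

**Proof.** Constant targets cause no mistakes. By reflection, we may therefore assume that the positive points are those with $x\le\theta$. Let $F$ be the distribution function of $D$. Generate the sample as $x_i=F^{-1}(u_i)$, where $F^{-1}$ is the quantile function and the $u_i$ are uniform on $(0,1)$.

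Join the ends of the unit interval to form a circle. Let $L$ and $R$ be the distances from $F(\theta)$ to the nearest $u_i$ on its left and on its right. The positive points above all sampled positives have mass at most $L$. The negative points below all sampled negatives have mass at most $R$.

The algorithm's mistakes lie in only one of these two sets, even when only one label was seen. Its mistake probability is therefore at most

$$
\mathbb E\max(L,R)=\int_0^1\big(2(1-a)^m-\max(1-2a,0)^m\big)\,da=\frac{3}{2(m+1)}. \qquad\blacksquare
$$

**Lemma 5** *Let $D$ be the law of $\pm e^{-1/u}$, where $u$ is uniform on $(0,1)$ and the sign is an independent fair coin. Let the target be $x\le0$. Then $\liminf_m m\,\mathrm{Err}_m(\mathcal A_{\rm MM};D,w^*)\ge3/2$.*

**Proof.** Number the $n=m+1$ points so that $|x_1|<\dots<|x_n|$, and fix $J\ge2$. The corresponding values $nu_1,\dots,nu_{J+1}$ converge in distribution to the first arrival times of a Poisson process. Hence $1/u_j-1/u_{j+1}\to\infty$ in probability for $j\le J$. With probability $1-o(1)$, then, $|x_{j+1}|>3|x_j|$ for all $j\le J$, and each sign occurs at least twice. Assume that this happens.

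Let $x_j$ be the first point whose sign differs from that of $x_1$. If $j\le J$ and $x_j$ is deleted, the threshold lies on the same side of $0$ as $x_j$. Its distance from $0$ exceeds $(3|x_j|-|x_1|)/2>|x_j|$, so $x_j$ is misclassified.

If $j=2$ and $x_1$ is deleted, the threshold lies on the same side as $x_1$, at distance more than $|x_2|$ from $0$. So $x_1$ is misclassified too.

We have $\Pr(j\le J)=1-2^{1-J}$ and $\Pr(j=2)=1/2$. Thus $\mathbb E\,\mathrm{loo}(Z)\ge\frac32-2^{1-J}-o(1)$. Apply (2) and let $J\to\infty$. ∎

### 3.2. Chains of examples

For integers $k,r\ge1$, let

$$
\Lambda=\{t\in\mathbb N^k:\ t_j\le t_1^2\text{ for all }j\}.
$$

A *$(k,r)$-system* consists of the following labeled examples, all consistent with one target $w^*$. Each example has a *generation* in $\mathbb N$.

- There is one *anchor*, of generation $1$.
- There are $k$ infinite sequences, the *primary chains*. The $g$th member of each has generation $g$.
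- There are finite sequences, the *secondary chains*. A secondary chain of generation $g$ consists of $g^2$ examples of generation $g$.

Each $t\in\Lambda$ is assigned $r$ distinct secondary chains of generation $t_1$, and every secondary chain is assigned to at least one $t$. We regard members of the system as distinct even if they happen to be the same point.

The *distribution of the system* gives each member of generation $g$ probability $c\,g^{-(2k+2)}$. There are at most $rg^{2k-2}$ secondary chains of generation $g$, so a normalizing constant $c>0$ exists.

If a sample $S$ meets every primary chain, its *state* is the vector $t$ in which $t_j$ is the largest generation seen in primary chain $j$. Call $S$ *regular* if it contains the anchor, has a state $t\in\Lambda$, and meets each secondary chain assigned to $t$.

For a regular sample, these $r$ chains and the $k$ primary chains are *active*. The last member of an active chain that occurs in $S$ is its *leader*. The members after the leader are *exposed*.

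**Lemma 6** *Let $D$ be the distribution of a $(k,r)$-system, and let $\epsilon_g\to0$. Suppose that, after training on any regular sample with state $t$, algorithm $\mathcal A$ misclassifies each exposed example with probability at least $1-\epsilon_{t_1}$. Then $\liminf_m m\,\mathrm{Err}_m(\mathcal A;D,w^*)\ge k+r$.*

**Proof.** Let $Z$ consist of $n=m+1$ draws, and put

$$
g_-=\frac{n^{1/(2k+1)}}{\ln n},\qquad g_+=n^{1/(2k+1)}\ln n .
$$

Take $n$ large enough that $g_+\le g_-^2$. We claim that the following events hold with probability $1-o(1)$.

(a) The anchor is drawn. Each primary chain receives at least two draws of generation at least $g_-$, and none of generation above $g_+$.

(b) Every secondary chain of generation at most $g_+$ receives at least two draws.

(c) If $Z$ is regular, no leader of generation at least $g_-$ is drawn twice.

The part of a primary chain beyond generation $g$ has mass $\Theta(g^{-(2k+1)})$. This is $\omega(1/n)$ at $g_-$ and $o(1/n)$ at $g_+$, which gives (a).

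Event (b) concerns polynomially many chains. The expected number of draws in each is at least $cn\,g_+^{-2k}=c\,n^{1/(2k+1)}(\ln n)^{-2k}$, so the Chernoff bound and a union bound suffice.

For (c), note that regularity and leaders depend only on which members occur. If (c) fails, then for some $i$ the sample without draw $i$ is regular, and draw $i$ equals one of its leaders of generation at least $g_-$. By independence and a union bound, this has probability at most $n(k+r)c\,g_-^{-(2k+2)}=o(1)$.

Now assume (a)–(c). Then $Z$ is regular, and each of its $k+r$ leaders occurs once. Delete any one leader. By (a), all coordinates of the new state lie in $[g_-,g_+]$, so that state belongs to $\Lambda$. By (b), the remaining sample is regular.

The chain of the deleted example is still active: primary chains always are, and deleting a secondary example does not change the state. So the deleted example is exposed. Hence

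$$
\mathrm{loo}(Z)\ge(k+r)\Big(1-\sup_{g\ge g_-}\epsilon_g\Big),
$$

and (2) finishes the proof. ∎

### 3.3. A system for the maximum margin algorithm

**Lemma 7** *For $d\ge2$, there is a bounded $(1,d)$-system in $\mathbb R^d$ such that $\mathcal A_{\rm MM}$, trained on any regular sample, misclassifies every exposed example.*

**Proof.** Let $e_1,\dots,e_d$ be the standard basis. The target labels $x$ positive when $x\cdot e_d\le0$. The primary chain consists of the positive examples $a_g=\sigma_ge_1$, and the anchor is a copy of $a_1$. The $d$ secondary chains of generation $g$ will be negative examples on $d$ perpendicular rays from $a_g$. We construct them for $g=1,2,\dots$ in turn.

*The rays.* The finitely many negative examples $p$ of earlier generations satisfy $e_d\cdot(p-a_g)>0$. We can therefore choose $\beta\in(0,\pi/2)$ so small that

$$
f_1=e_1\sin\beta+e_d\cos\beta
$$

satisfies $f_1\cdot(p-a_g)>0$ for all of them. Choose $\rho_g>0$ no larger than any of these numbers, and no larger than $\frac12f_1\cdot(a_{g+1}-a_g)$.

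Let $H$ consist of the earlier negative examples together with all points within distance $\rho_g$ of some $a_s$ with $s>g$. Then $H$ is bounded, and

$$
f_1\cdot(x-a_g)\ge\rho_g\qquad\text{for all }x\in H. \tag{3}
$$

The projection of $e_d$ onto $f_1^\perp$ is nonzero. Choose an orthonormal basis $f_2,\dots,f_d$ of $f_1^\perp$ whose sum is a positive multiple of this projection. Then $f_j\cdot e_d>0$ for all $j=1,\dots,d$.

*The chains.* Put $b_2=\dots=b_d=\min(1,\rho_1,\dots,\rho_g)$, and let $b_1\in(0,b_2]$ be a number to be chosen shortly. Secondary chain $j$ is

$$
a_g+3^{-\ell}b_jf_j,\qquad \ell=1,\dots,g^2 .
$$

These examples are negative. The definition of $b_2$ ensures that all examples of generations after $g$ will lie in $H$.

For indices $\ell_1,\dots,\ell_d\in\{1,\dots,g^2\}$, put $r_j=3^{-\ell_j}b_j$ and

$$
h(x)=\sum_{j=1}^d\frac{f_j\cdot(x-a_g)}{r_j}.
$$

As $b_1\to0$, we have $r_1\to0$ and $r_1\nabla h\to f_1$. By (3) and the boundedness of $H$, we can fix $b_1$ so that, for all of the finitely many choices of indices,

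$$
h\ge1\text{ on }H,\qquad \nabla h\cdot e_1>0. \tag{4}
$$

This completes generation $g$.

*The hypothesis.* Let $S$ be regular with state $g$, and let $\ell_1,\dots,\ell_d$ index its secondary leaders. The positive examples of $S$ are points $a_s$ with $s\le g$, and (4) gives $h\le0$ on them. Its negative examples of generations other than $g$ lie in $H$. On the rays of generation $g$,

$$
h(a_g+3^{-\ell}b_jf_j)=3^{\ell_j-\ell}. \tag{5}
$$

Thus $h\ge1$ on all negative examples of $S$. The hyperplane $h=1/2$ therefore has margin at least $1/(2\|\nabla h\|)$.

Let $q$ be the convex combination of the leaders $a_g+r_jf_j$ with weights proportional to $r_j^{-2}$. Then $q-a_g$ is parallel to $\nabla h$, while $h(q)=1$ and $h(a_g)=0$. So $\|q-a_g\|=1/\|\nabla h\|$.

A hyperplane separating $S$ with margin $\gamma$ has $q$ and $a_g$ on opposite sides, each at distance at least $\gamma$. Hence $2\gamma\le\|q-a_g\|$, with equality only for the perpendicular bisector of these two points. It follows that $\mathcal A_{\rm MM}$ predicts $+1$ exactly where $h\le1/2$.

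The exposed primary examples are positive, and have $h\ge1$ by (4). The exposed secondary examples are negative, and have $h\le1/3$ by (5). All are misclassified. ∎

### 3.4. Putting it together

Lemmas 4 and 5 prove Theorem 1 for $d=1$. For $d\ge2$, Lemmas 6 and 7 give the lower bound. The upper bound is the one in (1), whose proof is recalled in Appendix A.

## 4. Proof of Theorem 2

Put $k=d-1$. We construct a $(k,k+1)$-system in which the correct label of every exposed example receives a vanishing share of the vote.

The cross-sections of the version space will resemble $k$-dimensional boxes. This choice is suggested by the volume form of Helly's theorem (Bárány et al., 1982), where a box shows that $2k$ constraints can all be indispensable. In each direction, a primary chain supplies one side of the box, and a secondary chain supplies a nearly coincident opposite side. One further secondary chain limits the remaining coordinate.

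### 4.1. The system

It is convenient to specify examples by the constraints that they impose on $w$. The anchor is the constraint $w_0>0$ on the first coordinate. Under it, we can write

$$
w=w_0\,(1,z,\tau),\qquad z\in\mathbb R^k,\quad \tau\in\mathbb R.
$$

After multiplication by $w_0$, a strict affine inequality in $(z,\tau)$ becomes a linear constraint $v\cdot w>0$. We convert these constraints to labeled points in Lemma 8.

Order sequences of equal length lexicographically. Write $t|j$ for the prefix $(t_1,\dots,t_j)$. For a nonempty prefix $s=(s_1,\dots,s_j)$ of an element of $\Lambda$, define

$$
B_s=4s_1^4,\qquad \phi_s(z)=\sum_{i=1}^jB_s^{\,j-i}(z_i-\sigma_{s_i}),
$$

$$
\delta_{s,\ell}=B_s^{-(k-j)(s_1^2+1)-\ell-1}\qquad(1\le\ell\le s_1^2).
$$

Every element of $\Lambda$ has finitely many predecessors, so we can define increasing scales recursively. Set $T_t=1$ for the first $t\in\Lambda$. Writing $t^+$ for the successor of $t$, set

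$$
R_t=B_t^{(k+1)(t_1^2+1)}\,T_t,\qquad T_{t^+}=B_t^kR_t .
$$

For a prefix $s$ of length $j$, let $R_s$ be the largest $R_t$ with $t|j=s$. Then

$$
t|j>s\quad\Longrightarrow\quad T_t\ge B_s^kR_s. \tag{6}
$$

The chains are as follows.

- *Primary chain $j$* consists of the constraints $z_j>\sigma_g$, for $g=1,2,\dots$.
- Each nonempty prefix $s$ has a secondary chain of *walls*, of generation $s_1$:
$$
\phi_s(z)<\delta_{s,\ell}+\tau/R_s,\qquad\ell=1,\dots,s_1^2.
$$
- Each $s\in\Lambda$ has a secondary chain of *floors*, of generation $s_1$:
$$
\tau>B_s^\ell\,T_s\,\big(1+B_s\phi_s(z)\big),\qquad\ell=1,\dots,s_1^2.
$$

To $t\in\Lambda$ we assign the $k$ chains of walls of its prefixes, and its own chain of floors.

**Lemma 8** *After an orthogonal change of coordinates, these constraints are those of labeled examples in $\mathbb R^d$ consistent with one target.*

**Proof.** Let $w^*=(0,\dots,0,1)$. The vector $v$ of a wall or a floor has $v\cdot w^*>0$. The vector of the anchor or of a primary constraint has $v\cdot w^*=0$, and its coordinates are nonnegative and not all zero.

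There are countably many constraints. We can therefore choose a unit vector $b$ with positive coordinates such that $b\cdot v\ne0$ for all of them. Let $O$ be an orthogonal map taking $b$ to the last basis vector. Then each $Ov$ is a positive multiple of $y\,(x,1)$ for some $x\in\mathbb R^d$, where $y$ is the sign of $b\cdot v$.

If $v\cdot w^*>0$, the target $Ow^*$ gives $x$ the label $y$. If $v\cdot w^*=0$, it gives $x$ the label $+1$, and here $y=+1$ because $b\cdot v>0$. ∎

Orthogonal maps preserve votes, so we continue in the original coordinates. We also ignore the boundaries of the constraints, which have volume zero.

### 4.2. A box inside the version space

Fix a regular sample $S$ with state $t$, and put $g=t_1$ and $B=4g^4$. Let $\ell_j$ index the leader among the walls of $t|j$, and let $\ell_0$ index the leader among the floors of $t$. Write

$$
\delta_j=\delta_{t|j,\ell_j},\qquad T=B^{\ell_0}T_t .
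$$

Comparing exponents gives

$$
\delta_j\le B^{-2},\qquad \delta_{j-1}\le B^{-2}\delta_j\ \ (j\ge2),\qquad \frac{T}{R_{t|j}}\le B^{-k(g^2+1)-1}\le\frac{\delta_j}{B}. \tag{7}
$$

Since $t_j\le g^2$, we also have

$$
\sigma_{t_j+1}-\sigma_{t_j}=\frac1{t_j(t_j+1)}\ge\frac2B\ge2B\delta_j. \tag{8}
$$

Rescale the coordinates by setting $\zeta_j=(z_j-\sigma_{t_j})/\delta_j$ and $\xi=\tau/T$.

**Lemma 9** *Every point of the box $Q=\{0<\zeta_j<\frac12\text{ for all }j,\ \ 2<\xi<3\}$ satisfies all constraints of $S$, and has $z\in(-1,0)^k$.*

**Proof.** On $Q$, (8) gives $\sigma_{t_j}<z_j<\sigma_{t_j+1}$. This proves the last assertion, and shows that the primary constraints in $S$ hold. Now consider a wall or floor in $S$ belonging to a prefix $s$ of length $j$. There are three cases.

**Case (A): $s=t|j$.** We have $\phi_{t|j}=B\phi_{t|(j-1)}+\delta_j\zeta_j$, with the first term absent when $j=1$. Induction using (7) gives

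$$
0<\phi_{t|j}(z)<\delta_j . \tag{9}
$$

A wall in $S$ has $\ell\le\ell_j$, so it holds by (9). A floor in $S$ has $\ell\le\ell_0$, so its right side is at most $T(1+B\delta_k)<2T<\tau$.

**Case (B): $s>t|j$.** Let $i$ be the first position at which $s$ and $t$ differ. Either $i=1$ or $B_s=B$, and in both situations

$$
\phi_{s|i}(z)=\phi_{t|i}(z)-(\sigma_{s_i}-\sigma_{t_i}).
$$

By (8) and (9), the first term on the right is at most half of $\sigma_{s_i}-\sigma_{t_i}$. Also $\sigma_{s_i}-\sigma_{t_i}\ge s_i^{-2}\ge4/B_s$. So $\phi_{s|i}(z)\le-2/B_s$.

Extending the prefix by one position multiplies this value by $B_s$ and adds a number less than $1$. The result is below $-1$, and hence again at most $-2/B_s$. Repeating this step gives $\phi_s(z)\le-2/B_s$.

A wall therefore has a negative left side, and a floor has a negative right side. Both hold, since $\tau>0$.

**Case (C): $s<t|j$.** Since $|z_i-\sigma_{s_i}|<1$ for all $i$, we have $|\phi_s(z)|\le B_s^k$. By (6), $\tau>T_t\ge B_s^kR_s$, so a wall holds. The right side of a floor is at most

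$$
B_s^{s_1^2}\,T_s\,(1+B_s^{k+1})\le B_s^{s_1^2+k+2}\,T_s\le B_s^kR_s<\tau . \qquad\blacksquare
$$

### 4.3. Votes on exposed examples

**Lemma 10** *There is a constant $C_d$ such that the vote for the correct label of every exposed example is at most $C_d/B$.*

**Proof.** We first enclose the version space. The anchor forces $w_0>0$. The primary leaders force $\zeta_j>0$ for all $j$, and hence

$$
\phi_{t|j}(z)\ge\delta_j\zeta_j>0. \tag{10}
$$

The leading floor then forces $\xi>1$. By (7) and (10), the leading walls force $\zeta_j<1+\xi/B$. So, in the rescaled coordinates, the version space lies in

$$
W=\{\xi>1,\ \ 0<\zeta_j<2\xi\text{ for all }j\}.
$$

When $w$ is uniform on the half of the unit ball with $w_0>0$, the pair $(z,\tau)$ has density proportional to $(1+\|z\|^2+\tau^2)^{-(d+1)/2}$. Thus $(\zeta,\xi)$ has density proportional to

$$
\Big(\xi^2+\frac{1+\|z\|^2}{T^2}\Big)^{-(k+2)/2}.
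$$

This expression is at most $\xi^{-k-2}$ on $W$, and at least $(d+9)^{-(k+2)/2}$ on $Q$. The box $Q$ has volume $2^{-k}$. By Lemma 9, when $w$ is uniform on $V(S)$, the density of $(\zeta,\xi)$ is therefore at most

$$
C\,\xi^{-k-2}\,\mathbf 1_W,\qquad\text{where } C=2^k(d+9)^{(k+2)/2}.
$$

Suppose that $w\in V(S)$ also satisfies an exposed constraint. If it is a floor, (10) gives $\xi>B$. If it belongs to primary chain $j$, (8) gives $\zeta_j>2B$, and again $\xi>B$. In either case the vote is at most

$$
C\int_B^\infty(2\xi)^k\,\xi^{-k-2}\,d\xi=\frac{2^kC}{B}.
$$

If it is a wall of $t|j$, then (7) and (10) give $\zeta_j<1/B+\xi/B<2\xi/B$. The vote is then at most

$$
C\int_1^\infty\frac{(2\xi)^k}{B}\,\xi^{-k-2}\,d\xi=\frac{2^kC}{B}. \qquad\blacksquare
$$

### 4.4. Putting it together

By Lemma 10, a consensus algorithm satisfies the hypothesis of Lemma 6 with $\epsilon_g=\eta\big(\min(1,C_d/(4g^4))\big)$. The system does not depend on the algorithm, and it has $k+r=2k+1=2d-1$. This proves Theorem 2.

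## 5. Proof of Theorem 3

We charge each leave-one-out mistake to a face of the version space, and bound the total charge by writing the centroid as a combination of the face normals. Representations of this kind for a posterior mean appear in the mean-field work of Opper and Winther (2000).

Fix $m+1$ examples $Z$, and let $v_i$ be the unit vector in the direction of $y_i(x_i,1)$. Let $V=V(Z)$, let $c$ be its centroid, and let $V_i$ be the version space without example $i$. Put $p_i=\mathrm{vol}(V)/\mathrm{vol}(V_i)$, so that

$$
\mathrm{loo}(Z)=\sum_i(1-p_i).
$$

For each distinct $v$ among the $v_i$, let $A_v$ be the $d$-dimensional volume of $V\cap v^\perp$. Define its charge to be

$$
\mu_v=\frac{A_v\,(v\cdot c)}{\mathrm{vol}(V)}\ \ge0 .
$$

**Lemma 11** $\ \sum_v\mu_v\le (d+1)^2/(d+2)$.

**Proof.** Let $\Sigma$ be the part of the boundary of $V$ on the unit sphere. The outward normal of $V$ integrates to zero over its boundary, so $\sum_vA_vv=\int_\Sigma\theta\,d\theta$. In polar coordinates,

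$$
\mathrm{vol}(V)\,c=\int_Vw\,dw=\frac1{d+2}\int_\Sigma\theta\,d\theta .
$$

Taking inner products with $c$ gives $\sum_v\mu_v=(d+2)\|c\|^2$. Finally, $\|c\|$ is at most the mean of $\|w\|$ over $V$, which is $(d+1)/(d+2)$. ∎

**Lemma 12** *For each $i$, we have $1-p_i\le2\mu_{v_i}$.*

**Proof.** Write $p=p_i$, and assume $p<1$. Let $w$ be uniform on $V_i$, and let $F$ and $f$ be the distribution function and density of $v_i\cdot w$. Since $0<p<1$, zero is interior to the support of $f$. We have

$$
F(0)=1-p,\qquad f(0)=\frac{p\,A_{v_i}}{\mathrm{vol}(V)},\qquad v_i\cdot c=\frac1p\int_0^\infty(1-F(a))\,da .
$$

By the Brunn–Minkowski inequality, $F$ is log-concave, so $f/F$ is nonincreasing. For $a\ge0$, this gives $f(a)\le f(a)/F(a)\le f(0)/(1-p)$. Therefore

$$
\mu_{v_i}=\frac{f(0)}{p^2}\int_0^\infty(1-F(a))\,da\ \ge\ \frac{1-p}{p^2}\int_0^\infty f(a)(1-F(a))\,da=\frac{1-p}2. \qquad\blacksquare
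$$

If $v_i$ occurs more than once, then $p_i=1$. So each distinct $v$ accounts for at most one nonzero term of $\mathrm{loo}(Z)$. Lemmas 11 and 12 now give

$$
\mathrm{loo}(Z)\le\frac{2(d+1)^2}{d+2}=2d+\frac2{d+2},
$$

and Theorem 3 follows from (2).

## 6. Conclusion

The classical analysis of the maximum margin algorithm counts every essential support vector as a mistake. In two or more dimensions, there is a fixed distribution on which this count is asymptotically correct. Locating the middle of the version space by volume makes the worst case strictly worse once $d\ge3$.

We have not found the exact worst-case constant for the Gibbs algorithm, which for $d\ge2$ lies between $2d-1$ and $2d+\frac2{d+2}$. For the halving algorithm and the Bayes point machine, we have not shown whether the lower bound $2d-1$ is close to tight.

## Appendix A. Two upper bounds

Both arguments use standard tools, and we claim no novelty for them.

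**The upper bound in (1).** If all labels in $Z$ agree, then $\mathrm{loo}(Z)=0$. Otherwise, the maximum margin hyperplane is the perpendicular bisector of a shortest segment between the convex hulls of the two classes. The endpoints are convex combinations of the examples nearest to the hyperplane.

The coefficients of these combinations are a nonnegative solution of $d+1$ linear equations. Two equations normalize the combinations, and $d-1$ say that the endpoints have the same projection onto the hyperplane. Some nonnegative solution therefore has at most $d+1$ nonzero coefficients. Deleting any other example leaves the hyperplane unchanged, so $\mathrm{loo}(Z)\le d+1$.

**The bound $d/m$ for the one-inclusion algorithm.** Fix a sequence of $m+1$ points, and let $U$ be any set of label vectors that halfspaces realize on it. An *edge* is a pair in $U$ differing in exactly one coordinate. Let $E$ be the number of edges. We use two results of Haussler, Littlestone and Warmuth (1994).

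1. A set of $N$ label vectors with VC dimension at most $d$ has at most $dN$ edges.
2. If $E\le\rho|U|$ for every sequence and every $U$, the randomized one-inclusion algorithm errs with probability at most $\rho/(m+1)$.

Split $U$ according to coordinate $i$. Each part has VC dimension at most $d$. Otherwise, that part and its negation, which is also realizable, would together shatter $d+2$ points. Hence at most $d|U|$ edges are in coordinates other than $i$.

Summing over $i$ gives $mE\le(m+1)d|U|$. The mistake probability is therefore at most $d/m$.
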